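# Nonparametric Density Estimation from Nearest-Neighbour Markov Chains: A Sharp Threshold in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary distribution of a random walk on a sample can serve as a density estimate. With a common bandwidth it is essentially a kernel estimate. With nearest-neighbour bandwidths the walk is not reversible in general, and no local formula is available. We determine when this second estimator works for one-dimensional data. Let $N$ points be drawn from a bounded density satisfying a standard smoothness and tail condition, and let the walk jump uniformly to one of the $k$ nearest neighbours, where $C_0\log N\le k=o(N)$. The estimator is consistent if and only if $k/N^{2/7}\to\infty$. At the threshold it converges in law to the true density times the exponential of a Brownian motion, normalized, with an explicit constant. Below the threshold it collapses to a point mass whose quantile has the arcsine law. The same holds for positive $C^1$ densities on compact $C^2$ arcs in $\mathbb R^D$.

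## 1 Introduction

Many methods for clustering, ranking and outlier detection begin by estimating a density. One appealing way to do so is to run a Markov chain on the sample and record where it spends its time.

De Simone and Morandini [1] built their Markov Chain Density Estimator on this principle. They take the stationary distribution of a chain with kernel weights, interpolate it and normalize it. Their weights are symmetric, so the stationary distribution is proportional to the Kernel Density Estimator (KDE) minus a constant. Their error analysis rests on this identity.

The principle faces a harder test when each point has its own bandwidth. The basic example is the walk that jumps to one of the $k$ nearest neighbours. Its stationary distribution depends on the whole sample, and local errors can accumulate. Hashimoto, Sun and Jaakkola [3] showed that it recovers the density if $k$ is large and an unproved equicontinuity property holds. In dimension one their condition is $k\gg N^{2/3}(\log N)^{1/3}$. They also reported good numerical results for $k$ as small as $\log N$.

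We find the exact requirement in dimension one, for densities satisfying condition (H) below and for $C_0\log N\le k=o(N)$. It is $k\gg N^{2/7}$, and no assumption on the stationary distribution is needed. Besides the usual bias and variance, the estimator has a third error, a random potential of size $N^{1/2}k^{-7/4}$. At and below the threshold this potential is asymptotically Brownian.

Section 2 defines the estimator and states the theorems. Section 3 applies them to data on a curve, and Section 4 lists what remains open. Appendix A contains the error analysis, and Appendix B identifies the potential.

## 2 The Estimator and Its Threshold

### 2.1 Construction of the chain

Let $x_1<\dots<x_N$ be an ordered i.i.d. sample from a density $f$ with distribution function $F$. We assume:

**(H)** The density $f$ is bounded. It is positive and differentiable on an open interval and zero outside it. On that interval, $\min(F,1-F)\,|f'|\le Af^2$ for some constant $A$.

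The inequality is the condition of Csörgő and Révész [10]. Condition (H) holds for positive $C^1$ densities on a compact interval and for Student densities. It also holds for the $\chi^2_5$ density and the normal mixture used in [1].

Let $h_i$ be the distance from $x_i$ to its $k$-th nearest neighbour. We use the construction of [1] with the uniform kernel, the bandwidth $h_i$ in row $i$, and movement bias $b\in[0,1]$:
$$Q_{ij}=\frac{\mathbf 1\{|x_i-x_j|\le h_i\}-b\,\delta_{ij}}{k+1-b}.$$
For $b=1$ this is simple random walk on the directed $k$-nearest-neighbour graph. The equation $\boldsymbol\pi Q=\boldsymbol\pi$ does not depend on $b$, so the proofs use $b=0$.

### 2.2 Connection with earlier estimators

Von Luxburg and Alamgir [2] asked whether $f$ can be recovered from the unweighted neighbour graph. They summed the imbalance between left and right neighbours along a path, and proved consistency on the line for $k\gg N^{2/3}(\log N)^{1/3}$.

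The use of $\boldsymbol\pi$ for this purpose is due to [3], as is the limit $\pi_i\propto f(x_i)^{1+2/D}$ in dimension $D$. Convergence of the generator is studied in [4, 5]. Continuum limits of PageRank with teleportation are proved in [6], again for degrees above $N^{2/3}$ in dimension one.

Trapping by a Brownian potential is familiar from the work of Sinai [7], Brox [8], and Bolthausen and Goldsheid [9]. The difficulty here is to find the size of the potential, because its two leading orders cancel.

### 2.3 Density estimate

We follow the interpolation and normalization steps of [1], with the cube root suggested by [3]. Set
$$\hat f(x)\propto\pi_i^{1/3}\qquad\text{for }x_i\le x<x_{i+1},\quad k\le i<N-k,$$
with $\hat f=0$ elsewhere and $\int\hat f=1$. We also consider the measure $\mu_N=\sum_i\pi_i\delta_{x_i}$. If there are several stationary distributions, any one may be used.

### 2.4 Performance

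The size of the new error term is
$$\beta=\frac{12}{(2\pi)^{1/4}}\,\frac{N^{1/2}}{k^{7/4}}.$$

**Theorem 1.** *Assume (H). There is a constant $C_0$, depending only on $A$, such that the following holds if $C_0\log N\le k=o(N)$.*

*With probability tending to one, the stationary distribution is unique. On an extension of the probability space there are a random number $C_N$ and a process $(B_N(t))_{0\le t\le1}$ such that, for each $\alpha\in(0,\frac12)$ and uniformly in $\alpha N\le i\le(1-\alpha)N$,*
$$\log\pi_i=C_N+3\log f(x_i)+\beta B_N(i/N)+O_P\Big(\sqrt{\tfrac{\log N}{k}}+\tfrac kN\Big).$$
*The law of $B_N$ does not depend on $f$, and $\sup|B_N|=O_P(1)$. If $k\le N^{3/10}$, then $B_N$ converges in law in $D[0,1]$ to a standard Brownian motion $B$.*

**Theorem 2.** *Under the assumptions of Theorem 1 there are three regimes.*

1. *If $k/N^{2/7}\to\infty$, then $\int|\hat f-f|\to0$ in probability. Also $N\pi_i-f(x_i)^3/\int f^4\to0$ in probability, uniformly in $\alpha N\le i\le(1-\alpha)N$.*

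2. *If $k/N^{2/7}\to\lambda\in(0,\infty)$, put $\beta_*=12(2\pi)^{-1/4}\lambda^{-7/4}$. Then $\hat f$ converges in law in $L^1$ to*
$$\frac{f(x)\,e^{\beta_*B(F(x))/3}}{\int_0^1e^{\beta_*B(z)/3}\,dz}.$$
*The measure $\mu_N$ converges in law to the probability measure with density proportional to $f^4e^{\beta_*B(F)}$.*

3. *If $k/N^{2/7}\to0$, then both $\mu_N$ and $\hat f(x)\,dx$ converge in law to the point mass at $F^{-1}(\Theta)$, where $\Theta$ has the arcsine law on $(0,1)$.*

*Measures carry the weak topology. In particular, $\hat f$ is $L^1$-consistent if and only if $k/N^{2/7}\to\infty$.*

For $k\asymp N^{2/3}(\log N)^{1/3}$, Theorem 1 recovers density ratios in the bulk at the rate $(\log N/N)^{1/3}$. This is the usual uniform rate of KDE for densities with one bounded derivative.

The formula for $\beta$ also suggests why the collapse is easy to miss. For the values $N=2000$, $k=100$ used in the illustrations of [3], we get $\beta\approx0.11$. For $N=10^6$, $k=30$, we get $\beta\approx20$.

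In outline, the exponent arises as follows. Across a block of $k$ points, $\log\pi_i$ fluctuates by about $k^{-1/2}$. If these fluctuations added up independently, the threshold would be $N^{1/2}$. But their linear part telescopes, and so does their quadratic part. What survives comes from the pairs of points that are neighbours in one direction only, and has size $k^{-5/4}$ per block. Summing over $N/k$ blocks gives the order of $\beta$.

## 3 Application to Data on a Curve

The threshold persists when one-dimensional data are embedded in a larger space.

**Corollary 3.** *Let the sample lie on a compact embedded $C^2$ arc in $\mathbb R^D$, with a positive $C^1$ density $f$ with respect to arc length. Choose neighbours by Euclidean distance, and let $x_i$ denote arc-length coordinates. Then Theorems 1 and 2 hold, with the same $\beta$.*

The proof is at the end of Appendix A. For such data, a global ranking of points by $\pi_i$ can be misleading. Below the threshold almost all the stationary mass sits near one quantile, and the limit law of that quantile is the same for every $f$.

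## 4 Conclusions and Outlook

For the one-dimensional models considered here, the nearest-neighbour chain estimates the density exactly when $k\gg N^{2/7}$. This is far below the previously known sufficient condition. It is also far above the logarithmic number of neighbours that suffices for KDE.

Our proofs use the order of the line and the uniform kernel. They make no claim about higher intrinsic dimension, about $k<C_0\log N$, or about the fixed-bandwidth estimator of [1]. The surviving term comes from the sharp edge of the neighbourhood. We therefore expect smooth weights to have a lower threshold, but we have not proved this.

## A Error Analysis

Put
$$m=k+1,\qquad\Lambda=N/m,\qquad\delta=m^{-1/2},\qquad\eta=\sqrt{\log N/k}.$$
Constants $c,C$ depend at most on $A$. We take $N$ large. By choosing $C_0$ large we make $\eta$ smaller than any given constant.

Let $\varphi=f\circ F^{-1}$ and $\psi=\log\varphi$. Condition (H) says that
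$$|\psi'(z)|\le A/\min(z,1-z).\tag{A.1}$$

Let $(y_j)_{j\in\mathbb Z}$ be a random walk with $y_0=0$ and independent standard exponential steps. We realize the sample as $x_i=F^{-1}(U_i)$, where $U_i=y_i/y_{N+1}$. By Bernstein's inequality, the event
$$\Omega=\{\,|y_j-y_i-(j-i)|\le C\eta m\ \text{ whenever }-m\le i\le j\le N+m,\ j-i\le m\,\}$$
has probability at least $1-1/N$.

### A.1 An exact equation

The point $x_i$ and its neighbours form a block $x_{a_i},\dots,x_{a_i+k}$. For $1\le l\le N-m$, let $n_l$ be the number of sample points below $(x_l+x_{l+m})/2$. Set $n_l=0$ for $l\le0$ and $n_l=N$ for $l>N-m$.

If $l<i<l+m$, the block of $x_i$ contains exactly one of $x_l$ and $x_{l+m}$, namely the closer one. It follows that, for all $i$ and $l$,
$$a_i\le l\iff i\le n_l.\tag{A.2}$$
This is the monotone structure behind Siegmund duality [11]. Extend a stationary distribution by zero to $\mathbb Z$. Stationarity then reads $m\pi_j=\sum_{n_{j-m}<i\le n_j}\pi_i$ for every $j\in\mathbb Z$.

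We measure indices in units of $m$. Define
$$p(t)=m\pi_{\lceil mt\rceil},\quad \Pi(t)=\int_{-\infty}^tp,\quad l(u)=\lceil m(u-\tfrac12)\rceil,\quad s(u)=\frac{n_{l(u)}}m-u.$$
Then $|s|\le\frac12$ on $[0,\Lambda]$, and
$$p(t)=\Pi\big(t+\tfrac12+s(t+\tfrac12)\big)-\Pi\big(t-\tfrac12+s(t-\tfrac12)\big).\tag{A.3}$$
Finally, put
$$g(u)=\int_u^{u+s(u)}p,\qquad P(t)=-24\int_{-\infty}^tg.$$
Both $p$ and $g$ are bounded and vanish outside $[0,\Lambda]$. Let $K=\mathbf 1_{[-1/2,1/2]}$ and $\Phi(w)=12(\frac12-|w|)_+^2$. Both are probability densities.

**Lemma 4.** *There are an absolute constant $\gamma>0$ and a fixed odd measure $J=\delta_{-1/2}-\delta_{1/2}+J_1(w)\,dw$, with $|J_1(w)|\le Ce^{-4\gamma|w|}$, such that almost everywhere*
$$p=P+J*g,\qquad K*P=\Phi*p.$$

*Proof.* Equation (A.3) says that $p-K*p=g(\cdot+\frac12)-g(\cdot-\frac12)$. Taking Fourier transforms gives $(1-\hat K)\hat p=i\theta\hat K\hat g$, where
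$$\hat K(\theta)=\frac{\sin(\theta/2)}{\theta/2}=1-\frac{\theta^2}{24}+O(\theta^4).$$
Hence $\hat g(0)=0$. So $P$ has compact support and $\hat P=24i\hat g/\theta$. Since $\hat\Phi=24(1-\hat K)/\theta^2$, the second identity follows.

The first identity holds with the odd symbol
$$\hat J=\frac{i\theta\hat K}{1-\hat K}-\frac{24i}\theta
=i\theta\hat K+i\theta\hat K^2+\frac{24i(\hat K^2-1)}{\theta}+\Big[\frac{i\theta\hat K^3}{1-\hat K}-\frac{24i\hat K^2}\theta\Big].$$
The first term on the right gives the two point masses. The next two are transforms of bounded functions with compact support.

In the bracket, the pole at $0$ cancels. The function $1-\hat K$ has no other real zero, and it tends to $1$ at infinity in every horizontal strip. So the bracket is analytic and $O((1+|\theta|)^{-2})$ in some strip $|\operatorname{Im}\theta|\le4\gamma$. Shifting the contour gives the exponential bound. ∎

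### A.2 A fixed-point equation

Lemma 4 leads to a closed equation for $g/P$. We first study that equation on the whole line.

Let $\mathcal B$ be the set of measurable functions $\xi$ with $|\xi|\le\gamma/24$. For $\xi\in\mathcal B$ and a measurable function $q$, put
$$e_\xi(u,v)=\exp\Big(-24\int_u^v\xi\Big),$$
$$H_\xi(u,v)=e_\xi(u,v)+\int\xi(v-w)\,e_\xi(u,v-w)\,J(dw),$$
$$\mathcal F_q\xi(u)=\int_u^{u+q(u)}H_\xi(u,v)\,dv.$$

For $\xi,\xi'\in\mathcal B$ we have $e_\xi(u,v)\le e^{\gamma|u-v|}$ and
$$|e_\xi-e_{\xi'}|(u,v)\le24e^{\gamma|u-v|}\Big|\int_u^v|\xi-\xi'|\Big|.$$
Let $\nu=\delta_{-1/2}+\delta_{1/2}+e^{-3\gamma|w|}dw$. Integrating these bounds against $|J|$ gives, with an absolute constant,
$$|H_\xi-H_{\xi'}|(u,v)\le C\,(\nu*|\xi-\xi'|)(v)\qquad\text{for }|u-v|\le1.\tag{A.4}$$
Note also that $H_0=1$.

**Lemma 5.** *Let $\eta_0$ be a sufficiently small absolute constant, and let $|q|\le\eta_0$. Then $\mathcal F_q$ has a unique fixed point $\xi[q]\in\mathcal B$, and $|\xi[q]|\le C|q|$ pointwise. If $\xi\in\mathcal B$ and $|\xi-\mathcal F_q\xi|\le r$, then*
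$$|\xi-\xi[q]|\le r+Ce^{-\gamma|\cdot|}*r.$$
*The map $q\mapsto\xi[q]$ commutes with translations and with the reflection $q\mapsto-q(1-\cdot)$.*

*Proof.* By (A.4), $|\mathcal F_q\xi|\le C|q|$, so $\mathcal F_q$ preserves $\mathcal B$. Also
$$|\mathcal F_q\xi-\mathcal F_q\xi'|\le\kappa*|\xi-\xi'|,\qquad \kappa=C\,\mathbf 1_{[-\eta_0,\eta_0]}*\nu.$$
For small $\eta_0$ we have $\int\kappa(w)e^{\gamma|w|}dw\le\frac12$, so $\mathcal F_q$ is a contraction.

Since $\kappa(w)\le Ce^{-\gamma|w|}$, we also have $\sum_{j\ge1}\kappa^{*j}(w)\le Ce^{-\gamma|w|}$. Iterating $|\xi-\xi[q]|\le r+\kappa*|\xi-\xi[q]|$ gives the stability bound.

Translation covariance is clear. If $\tilde\xi=-\xi(1-\cdot)$, the oddness of $J$ gives $H_{\tilde\xi}(u,v)=H_\xi(1-u,1-v)$. Reflection covariance then follows from uniqueness. ∎

### A.3 Boundary terms

For $l\in\mathbb Z$, let $n_l^0=\max\{i:y_i<(y_l+y_{l+m})/2\}$ and $s_0(u)=n^0_{l(u)}/m-u$. These describe a uniform sample without boundary.

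For $1\le l\le N-m$, let $\tau_l\in(0,1)$ be the relative position of $F((x_l+x_{l+m})/2)$ in $[U_l,U_{l+m}]$. Then
$$n_l=\max\{i:y_i<y_l+\tau_l(y_{l+m}-y_l)\}.$$

Write $d(u)=\max(0,\min(u,\Lambda-u))$ and $\omega(u)=\eta+1/d(u)$. On $\Omega$, if $d(u)\ge2$, the interval $[U_{l(u)},U_{l(u)+m}]$ has length comparable to $1/\Lambda$. Its distance from $\{0,1\}$ is comparable to $d(u)/\Lambda$. By (A.1), $\psi$ has total variation $O(1/d(u))$ on it. Consequently, on $\Omega$,
$$|s_0|\le C\eta\ \text{ on }[0,\Lambda];\qquad|\tau_{l(u)}-\tfrac12|\le\frac C{d(u)},\quad|s(u)|\le C\omega(u)\ \text{ if }d(u)\ge2.\tag{A.5}$$

We fix $\eta_0\le\frac14$ small enough for Lemma 5 and for the next proof. We then choose an integer $T\ge12$, and finally $C_0$, so that on $\Omega$ we have $|s|\le\eta_0$ where $d\ge T-10$ and $|s_0|\le\eta_0$ on $[0,\Lambda]$. Let $I=[T,\Lambda-T]$.

**Lemma 6.** *On $\Omega$ the stationary distribution is unique, and $p\asymp P>0$ on $I$. We have $p+|g|\le CP(T)$ on $[0,T]$, and likewise at the other end. The function $\xi=(g/P)\mathbf 1_I$ belongs to $\mathcal B$. For $u\in I$ and almost every $v$ with $|v-u|\le\eta_0$,*
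$$\frac{p(v)}{P(u)}=H_\xi(u,v)+O(e^{-\gamma d(u)}),\qquad H_\xi(u,v)=1+O(\omega(u)).\tag{A.6}$$

*Proof.* If $d(t)\ge T-9$, then (A.3) gives
$$\int_{t-1/4}^{t+1/4}p\le p(t)\le\int_{t-1}^{t+1}p.$$
By the lower bound, adjacent intervals of length $\frac18$ in this region have masses within a factor $8$ of each other. Hence $p(t')\asymp p(t)$ whenever $d(t)\ge T-2$ and $|t-t'|\le2$, with absolute constants.

For $d(t)\ge T-1$ it follows that $|g(t)|\le C|s(t)|p(t)$ and $|P-K*P|(t)\le C\eta_0p(t)$. Since $K*P=\Phi*p\asymp p$, we obtain $P\asymp p$ there, if $\eta_0$ is small.

We next treat the left end. Let $1\le l\le N/2$. By (A.1), $\varphi$ varies by a bounded factor on $[U_{l+\lceil m/2\rceil},U_{l+m}]$. So for a small $c>0$ and $j=l+\lfloor(1-c)m\rfloor$,
$$x_{l+m}-x_j<x_j-x_{l+\lceil m/2\rceil}<x_j-x_l.$$
Thus $l\le n_l<j$. Equation (A.3) now gives $p(t)\ge\int_{t-c}^tp$ for $0<t\le T+1$. Iterating over intervals of length $c/2$ yields $\Pi(T+1)\le Cp(T+1)$. On $[0,T]$, both $p$ and $|g|$ are at most $\Pi(T+1)$, which gives the stated bound. The right end is symmetric.

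If $p$ vanished at a point of $I$, these bounds would force it to vanish everywhere. So every stationary distribution charges the middle vertex. There is therefore only one recurrent class, which proves uniqueness.

We have $|\xi|\le C|s|\mathbf 1_I$ with an absolute constant, so $\xi\in\mathcal B$. Moreover $P(v)/P(u)=e_\xi(u,v)$ for $u,v\in I$. Divide $p=P+J*g$ by $P(u)$. The part of $g$ on $[0,T]$ contributes at most $Ce^{-4\gamma u}P(T)/P(u)\le Ce^{-\gamma u}$, and the other end is similar. If $v\notin I$, then $d(u)\le T+1$ and all terms are bounded. This proves the first part of (A.6).

The second part follows from (A.4), because $|\xi(z)|\le C\omega(u)(1+|z-u|)$ for all $z$. ∎

### A.4 Dependence on the density

Let $s_*$ be $s_0$ truncated to $[-\eta_0,\eta_0]$. Define the potential
$$V(t)=-24\int_0^t\xi[s_*].$$
It does not involve $f$.

**Proposition 7.** *On $\Omega$, uniformly over $t=i/m\in I$,*
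$$\log\pi_i=C_N+3\log f(x_i)+V(t)+O\Big(\eta\log\frac\Lambda{d(t)}+\frac1{d(t)}\Big)+O_P(\eta).$$

*Proof.* Write $\mathcal E(t)=\eta\log(\Lambda/d(t))+1/d(t)$ and $\Delta=s-s_0$. We proceed in three steps.

*Step 1: averaging $\Delta$.* Fix a residue class of $l$ modulo $m$, and condition on the $U_l$ in that class. The $k$ points between consecutive conditioned values are independent and uniform. So the variables $n_l-n_l^0$ in the class are conditionally independent. Each is a $\mathrm{Bin}(k,|\tau_l-\frac12|)$ variable multiplied by the sign of $\tau_l-\frac12$.

By (A.5), $\mathbb E|\tau_{l(u)}-\frac12|\le C/d(u)$ on $I$. The expected conditional variances of $(n_l-n^0_l)/m$ in one class therefore sum to at most $C\log N/m\le C\eta^2$. Apply Doob's inequality in each class, to these variables and to their absolute values, and average over the classes. Uniformly in $t\in I$, this gives
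$$\int_{\Lambda/2}^t\Delta=\int_{\Lambda/2}^t(\tau_{l(u)}-\tfrac12)\,du+O_P(\eta),\qquad
\int_{d\ge d(t)}|\Delta|\le C\log\frac\Lambda{d(t)}+O_P(\eta).\tag{A.7}$$

*Step 2: summing the midpoint shifts.* For $v\in[0,1]$ let $\psi_l(v)=\psi(U_l+v(U_{l+m}-U_l))-\psi(U_l)$. The number $\tau_l$ solves $\int_0^{\tau_l}e^{-\psi_l}=\int_{\tau_l}^1e^{-\psi_l}$. For $l=l(u)$ we have $\psi_l=O(1/d(u))$. Expand the exponential and integrate by parts. With $\chi(v)=\min(v,1-v)_+$, the result is
$$\tau_l-\frac12=-\frac12\int\psi'(z)\,\chi\Big(\frac{z-U_l}{U_{l+m}-U_l}\Big)dz+O(d(u)^{-2}).$$

If $U_j\le z<U_{j+1}$ and $j-m<l\le j$, the argument of $\chi$ is $(j-l)/m+O(\eta)$ on $\Omega$. So the average of the $\chi$ factor over these $l$ is $\frac14+O(\eta)$.

Now sum over $l$ between $l(\Lambda/2)$ and $l(t)$. The two incomplete windows at the ends contribute $O(1/d(t))$. Over the whole range, $\int|\psi'|\le C\log(\Lambda/d(t))$. Thus
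$$-24\int_{\Lambda/2}^t(\tau_{l(u)}-\tfrac12)\,du=3\psi(U_i)-3\psi(U_{\lceil N/2\rceil})+O(\mathcal E(t)).\tag{A.8}$$

*Step 3: the nonlinear terms.* On $\Omega$ we have $s_*=s_0$ on $I$. By (A.6) and the definition of $g$,
$$\xi-\mathcal F_{s_*}\xi=\Delta\,(1+O(\omega))+O(e^{-\gamma d})\qquad\text{on }I.$$
Outside $I$ the left side is bounded. So Lemma 5 applies with $r=C(|\Delta|\mathbf 1_I+e^{-\gamma d})$.

Since $|s_*|\le C\eta$ on $I$, Lemma 5 and (A.4) give
$$|\mathcal F_{s_*}\xi-\xi[s_*]|\le\kappa'*r\quad\text{on }I,$$
for a kernel $\kappa'\ge0$ with $\int\kappa'(w)e^{\gamma|w|/2}dw\le C\eta$. Integrating the last two displays, we find
$$\int_{d\ge d(t)}|\xi-\xi[s_*]-\Delta|\le C\int_{d\ge d(t)}\omega|\Delta|+C\eta+Ce^{-\gamma d(t)}\le C\mathcal E(t)+O_P(\eta).$$
In the last inequality we used (A.7) for the term $\eta|\Delta|$, and $|\Delta|\le C\omega$ for the term $|\Delta|/d$.

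On $I$ we have $(\log P)'=-24\xi$, and Lemma 6 gives $\log(p/P)=O(\omega)$. Combining these facts with (A.7) and (A.8) proves the proposition. ∎

### A.5 Proofs of the main results

The next statement is proved in Appendix B.

**Proposition 8.** *Uniformly in $t\in[0,1]$, we have $V(\Lambda t)=\beta B_N(t)+O_P(\eta)$. Here $B_N$ is a function of the walk $(y_j)$ alone, and $\sup|B_N|=O_P(1)$. If $k\le N^{3/10}$, then $B_N$ converges in law to standard Brownian motion.*

Theorem 1 follows at once from Lemma 6 and Propositions 7 and 8.

*Proof of Theorem 2.* Put $w_i=\pi_ie^{-C_N}$. Take $C_0$ so large that the coefficient $C\eta$ of the logarithm in Proposition 7 is at most $\frac12$. Then
$$w_i\le O_P(1)\,f(x_i)^3\,e^{\beta B_N(i/N)}\Big(\frac N{\min(i,N+1-i)}\Big)^{1/2}\tag{A.9}$$
uniformly for $i/m\in I$. By Lemma 6 and (A.1), the bound extends to $k\le i\le N-k$. It extends to all $i$ if $f(x_i)$ is replaced by $\sup f$.

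In the variable $z=F(x)$, the measure $\hat f(x)\,dx$ has density proportional to
$$\rho_N(z)=w_i^{1/3}/\varphi(z),\qquad U_i\le z<U_{i+1},\quad k\le i<N-k.$$
We have $\max_i|U_i-i/N|\to0$ in probability. On compact subsets of $(0,1)$, Theorem 1 gives
$$\log\rho_N(z)=\tfrac13\beta B_N(i/N)+O_P(\eta)+o_P(1).$$
Wherever $\rho_N\neq0$, (A.9) gives
$$\rho_N(z)\le O_P(1)\,e^{\beta B_N(i/N)/3}\min(z,1-z)^{-1/6}.$$

In regimes 1 and 2 we have $\eta\to0$, and $\beta B_N$ converges in law to $0$ or to $\beta_*B$ respectively. The powers of $\min(z,1-z)$ in these upper bounds are integrable. Hence $\rho_N$ and $z\mapsto w_{\lceil Nz\rceil}$ converge in law in $L^1(0,1)$. Their limits are $e^{\beta_*B/3}$ and $\varphi^3e^{\beta_*B}$, where $\beta_*=0$ in regime 1. Normalizing and changing variables proves both statements.

In regime 3 we have $\beta\to\infty$. By Skorokhod representation we may assume that $B_N\to B$ uniformly. Brownian motion on $[0,1]$ has a unique maximizer $\Theta\in(0,1)$, which has the arcsine law.

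Outside a given neighbourhood of $\Theta$, we have $B\le B(\Theta)-3\epsilon$ for some random $\epsilon>0$. By (A.9), the corresponding part of $N^{-1}\sum w_i$ is at most $O_P(1)e^{\beta(B(\Theta)-2\epsilon)}$. By Theorem 1, the part near $\Theta$ is at least $e^{\beta(B(\Theta)-\epsilon)}/O_P(1)$. The ratio of these parts tends to zero in probability. The same argument applies to $\rho_N$.

Finally, if $k/N^{2/7}\not\to\infty$, some subsequence falls in regime 2 or 3. Consistency fails along that subsequence. ∎

*Proof of Corollary 3.* The density satisfies (H) in the arc-length variable. On $\Omega$ all neighbour distances are $O(k/N)$. At this scale, Euclidean distance from a point increases along the arc in both directions, and distant parts of the arc play no role. So neighbourhoods are again blocks.

Relation (A.2) holds once the midpoint is replaced by the unique point of the short arc that is equidistant from $x_l$ and $x_{l+m}$. Define $\tau_l$ from this point, and put $\tau_l=\frac12$ if the arc is not short.

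An arc of length $L$ has chord $L+O(L^3)$. So $\tau_l$ changes by $O(\Lambda^{-2})$, and it remains a function of $(U_l,U_{l+m})$. This change preserves (A.5) and the bound on $n_l$ in Lemma 6. It is absorbed by the $O(d^{-2})$ term in Step 2 of Proposition 7. The rest of the proof is unchanged. ∎

## B Contributions to the Potential

Put $S_l=n_l^0-l-k/2$. This is a centred $\mathrm{Bin}(k,\frac12)$ variable. The integral of $s_0$ over $\{u:l(u)=l\}$ is exactly $S_l/m^2$.

The sequence $(S_l)$ is stationary and $k$-dependent, with variance $k/4$. One might therefore expect its long-run variance to be of order $k^2$. It is much smaller.

### B.1 The variance of the imbalance

**Lemma 9.** *Let $v_k=4\lim_{n\to\infty}n^{-1}\operatorname{Var}(S_1+\dots+S_n)$. Then $v_k\sim\sqrt{k/(2\pi)}$ as $k\to\infty$.*

*Proof.* We first derive an exact formula with $k$ fixed, and then let $k\to\infty$.

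*An exact formula.* Let $\Sigma_i$ be the number of right neighbours of $y_i$ minus the number of left neighbours. Using (A.2), count the pairs $l<i\le n_l^0$ first by $l$ and then by $i$. This gives
$$\sum_{l=1}^nS_l=-\frac12\sum_{i=1}^n\Sigma_i+O(k^2).$$

Let $X$ be a unit-rate Poisson process on $\mathbb R$ whose positive points are $y_1,y_2,\dots$. For $x\in\mathbb R$, consider the $k$ nearest points of $X\setminus\{x\}$. Give each the sign $+1$ if it lies to the right of $x$, and $-1$ otherwise. Let $\Sigma(x)$ be the sum of the signs. Let $h(x)$ and $\sigma(x)$ be the distance and the sign of the $k$-th point.

For fixed $x$, the signs are independent and fair, and are independent of the distances. Also $2h(x)$ has the Gamma$(k)$ law.

The sequence $(\Sigma_i)$ is bounded, centred and finitely dependent. Moreover $|X([0,n])-n|\le n^{2/3}$ outside an event of superpolynomially small probability. By the maximal inequality, $\sum_{i=1}^n\Sigma_i$ differs from $\sum_{x\in X\cap[0,n]}\Sigma(x)$ by $o(\sqrt n)$ in $L^2$.

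Almost everywhere, $-\Sigma(x)$ is the derivative of the sum of the distances from $x$ to its $k$ nearest points. So $\int_0^n\Sigma(x)\,dx$ stays bounded in $L^2$, and we may subtract it.

Let $\nabla_y$ denote the change caused by adding a point at $y$. Expanding the square with the Mecke formula [16] gives the standard isometry
$$\mathbb E\Big(\sum_{x\in X\cap[0,n]}\Sigma(x)-\int_0^n\Sigma\Big)^2=\int_0^n\mathbb E\,\Sigma(x)^2dx+\int_0^n\!\!\int_0^n\mathbb E[\nabla_y\Sigma(x)\,\nabla_x\Sigma(y)]\,dx\,dy.$$
Here $\mathbb E\,\Sigma(x)^2=k$ and
$$\nabla_y\Sigma(x)=\mathbf 1\{|y-x|<h(x)\}\,(\operatorname{sgn}(y-x)-\sigma(x)).$$
For $x<y$, let $G(x,y)$ be the event that $y-x<\min(h(x),h(y))$. Dividing by $n$ and letting $n\to\infty$, we obtain
$$v_k=k-2\int_0^\infty q(r)\,dr,\qquad q(r)=\mathbb E\big[\mathbf 1_{G(0,r)}(1-\sigma(0))(1+\sigma(r))\big].\tag{B.1}$$

*Decorrelation of the signs.* As $x$ increases, one end of $[x-h(x),x+h(x)]$ rests on a point of $X$. The other end moves right at speed $2$ until it meets a point. At that moment $\sigma$ flips and the two ends exchange roles.

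At $x=0$, the $k-1$ inner points cut this interval into $k$ independent standard exponential pieces. These pieces are independent of $\sigma(0)$ and of the spacings beyond the right end. So the first $2k-2$ holding times of $\sigma$ are independent exponentials of rate $2$, independent of $\sigma(0)$. Their sum exceeds $k/2$ with probability $1-O(e^{-ck})$. Hence
$$\mathbb E\,\sigma(0)\sigma(r)=e^{-4r}+O(e^{-ck}),\qquad0\le r\le k/2.\tag{B.2}$$

We claim that replacing $q(r)$ by $\mathbb P(G(0,r))$ in (B.1) costs $o(\sqrt k)$. Fix $M$ and put $r_\pm=k/2\pm M\sqrt k$. Since $h(0)$ has mean $k/2$ and variance $k/4$,
$$\int_0^{r_-}\mathbb P(h(0)\le r)\,dr+\int_{r_+}^\infty\mathbb P(h(0)>r)\,dr\le\frac{\sqrt k}{4M}.\tag{B.3}$$
By (B.2) and (B.3), the replacement costs $O(1+\sqrt k/M)$ outside $[r_-,r_+]$.

For $r\in[r_-,r_+]$, put $L=k^{1/4}$ and take $x\in[0,L]$, $y\in[r,r+L]$. The event $G(x,y)$ says that $(2x-y,y)$ and $(x,2y-x)$ each contain fewer than $k$ points. Replacing $(x,y)$ by $(0,r)$ changes these counts by $O(L)$ in mean. The atoms of each count have mass $O(k^{-1/2})$. Thus $\mathbb P(G(x,y)\triangle G(0,r))\to0$ uniformly.

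By (B.2), the average of $\sigma$ over an interval of length $L$ tends to zero in $L^2$. Therefore, uniformly in $r\in[r_-,r_+]$,
$$L^{-2}\int_0^L\!\!\int_r^{r+L}q(y-x)\,dy\,dx=\mathbb P(G(0,r))+o(1).$$
This local averaging changes $\int_{r_-}^{r_+}q$ by $O(L)$. Letting $k\to\infty$ and then $M\to\infty$ proves the claim.

*The limit.* Since $k=2\int_0^\infty\mathbb P(h(0)>r)\,dr$, we now have
$$v_k=2\int_0^\infty\mathbb P\big(X((-r,r))<k\le X((0,2r))\big)\,dr+o(\sqrt k).$$
Substitute $2r=k+z\sqrt k$. The two counts, centred at $k$ and divided by $\sqrt k$, converge jointly to $z+G_1$ and $z+G_2$. Here $G_1,G_2$ are standard normal with correlation $\frac12$. The tails in $z$ are controlled by (B.3). So
$$\frac{v_k}{\sqrt k}\to\int\mathbb P(G_1<-z\le G_2)\,dz=\mathbb E(G_2-G_1)_+=\frac1{\sqrt{2\pi}}.\qquad∎$$

### B.2 Proof of Proposition 8

In this subsection, $\lesssim$ and $\tilde O$ hide constants and fixed powers of $\log k$. Note that $\beta\asymp\Lambda^{1/2}\delta^{5/2}$.

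Let $Z_j$ be the block of steps $y_i-y_{i-1}$ with $(j-1)m<i\le jm$. The blocks are i.i.d., and $s_0$ on $(j-1,j]$ depends only on $Z_{j-1},Z_j,Z_{j+1}$.

We first record a representation of Bahadur's type [12]. Put $\tilde y_j=y_j-j$. With probability $1-O(k^{-100})$,
$$|\tilde y_j-\tilde y_i|\le C\log k\,\sqrt{j-i}\qquad\text{for all }-2km\le i<j\le2km.$$
Call this event $\mathcal G$. On $\mathcal G$, for $|l|\le(k+1)m$, the definition of $n_l^0$ gives
$$S_l=\tfrac12(\tilde y_l+\tilde y_{l+m})-\tilde y_{n^0_l}+\tilde O(1).$$
So $|S_l|\lesssim m^{1/2}$. Inserting this bound on $n^0_l-l-k/2$ into the same formula gives
$$S_l=z_l+\tilde O(m^{1/4}),\qquad z_l=\tfrac12\big(\tilde y_l+\tilde y_{l+m}-\tilde y_{l+\lfloor m/2\rfloor}-\tilde y_{l+\lceil m/2\rceil}\big).\tag{B.4}$$
In particular, on $\mathcal G$ and for $u,u'\in[-k,k]$,
$$|s_*(u)|\lesssim\delta,\qquad|s_*(u)-s_*(u')|\lesssim\delta|u-u'|^{1/2}+\delta^{3/2}.\tag{B.5}$$

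Put $\zeta=J*s_*$, and define $R$ by
$$\xi[s_*]=s_*+s_*\zeta+R.$$
We treat the three contributions separately.

**Linear term.** Let $Y_j=m^{-2}\sum_{(j-1)m\le l<jm}S_l$. On $\Omega$ we have $\int_0^ts_*=\sum_{1\le j\le t}Y_j+O(\eta)$ for $0\le t\le\Lambda$.

The variable $Y_j$ is a centred function of $(Z_j,Z_{j+1})$. Following Gordin [13], set
$$\bar Y_j=\mathbb E[Y_j\mid Z_j],\qquad M_j=Y_j-\bar Y_j+\bar Y_{j+1}.$$
The $M_j$ are stationary, $1$-dependent martingale differences.

By Jensen's inequality and Hoeffding's lemma, $\mathbb Ee^{\theta\bar Y_j}\le e^{\theta^2\delta^2/8}$. So $\max_{1\le j\le\Lambda+1}|\bar Y_j|=O_P(\eta)$, and we may replace $\sum Y_j$ by $\sum M_j$.

The two sequences have the same long-run variance, so $\mathbb EM_j^2=v_k/(4m^3)$. By Lemma 9,
$$24^2\Lambda\,\mathbb EM_1^2=\beta^2(1+o(1)).\tag{B.6}$$
Doob's inequality gives $\max_{n\le\Lambda}|\sum_{j=1}^nM_j|=O_P(\beta)$.

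The variable $z_l$ is a linear combination of centred steps whose coefficients sum to zero. Its long-run variance is therefore zero. So $M_j$ does not change if $S_l$ is replaced by $S_l-z_l$ in its definition. By (B.4), $\|M_j\|_4\lesssim\delta^{3/2}$, the complement of $\mathcal G$ being negligible.

If $k\le N^{3/10}$, it follows that
$$\Lambda\,\mathbb EM_1^4/\beta^4\lesssim k^3/N\le N^{-1/10}.$$
Together with (B.6) and $1$-dependence, this shows that $\mathbb E\max_{1\le j\le\Lambda}|M_j|/\beta\to0$ and that
$$(24/\beta)^2\sum_{1\le j\le\Lambda t}M_j^2\to t\quad\text{in probability, for each }t.$$
These are the two hypotheses of the martingale invariance principle [15, Theorem 7.1.4]. Hence $-(24/\beta)\sum_{1\le j\le\Lambda t}M_j$ converges in law to standard Brownian motion.

**Quadratic term.** We have
$$\int_0^ts_*\zeta=\int J(dw)\int_0^ts_*(u)s_*(u-w)\,du.$$
Restricted to $u-w\in[0,t]$, the inner integral is an even function of $w$. That part contributes nothing, because $J$ is odd. On $\Omega$, the rest is at most $C\eta\int|w|\,|J|(dw)=O(\eta)$, uniformly in $0\le t\le\Lambda$.

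**Remainder.** Let $R_j=\int_{j-1}^jR$. Since $|R|\le C|s_*|$, incomplete unit intervals contribute $O(\eta)$ on $\Omega$.

The sequence $(R_j)$ is stationary. Reversing the walk by $y_i\mapsto y_{m+1}-y_{m+1-i}$ preserves its law and sends $n_l^0$ to $m-n^0_{1-l}$. It therefore sends $s_*$ to $-s_*(1-\cdot)$ almost everywhere. By Lemma 5 and the oddness of $J$, it sends $R_1$ to $-R_1$. So $\mathbb ER_j=0$.

We next bound $R_1$ on $\mathcal G$. Contributions from outside $[-k,k]$ are exponentially small in $k$. By (A.4) and (B.5), $\xi[s_*]=s_*+\tilde O(\delta^2)$ on $[-k/2,k/2]$. For $u\in[0,1]$ and $|v-u|\lesssim\delta$, this gives $H_{\xi[s_*]}(u,v)=1+\zeta(v)+\tilde O(\delta^2)$. Therefore
$$R(u)=\int_0^{s_*(u)}[\zeta(u+v)-\zeta(u)]\,dv+\tilde O(\delta^3).$$
On $[-1,2]$, the function $\zeta$ satisfies the bounds (B.5) as well.

A pointwise estimate gives only $\delta^{5/2}$, so we use cancellation in $u$. Split $[0,1]$ into intervals $[u_-,u_+]$ of length comparable to $\delta^{1/2}$. On each of them, replace the upper limit $s_*(u)$ by $s_*(u_-)$. The limit moves by $\tilde O(\delta^{5/4})$ and the integrand is $\tilde O(\delta^{3/2})$. The total cost is $\tilde O(\delta^{11/4})$.

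For fixed $|v|\lesssim\delta$,
$$\int_{u_-}^{u_+}[\zeta(u+v)-\zeta(u)]\,du=\int_0^v[\zeta(u_++w)-\zeta(u_-+w)]\,dw=\tilde O(\delta^{9/4}).$$
Integrating over $v$ and summing over the $O(\delta^{-1/2})$ intervals gives $\tilde O(\delta^{11/4})$ again. Off $\mathcal G$ the variable $R_1$ is bounded. Hence
$$\|R_1\|_2\lesssim\delta^{11/4}.$$

It remains to sum the $R_j$, for which we use martingale projections as in [14]. Changing $Z_i$ changes $s_*$ only on $[i-2,i+1]$. By Lemma 5 and the decay of $J$, it changes $R_j$ by at most $Ce^{-\gamma|i-j|}$.

Let $\mathcal P_i=\mathbb E[\,\cdot\mid Z_{\le i}]-\mathbb E[\,\cdot\mid Z_{\le i-1}]$. Then
$$R_j=\sum_{n\in\mathbb Z}\mathcal P_{j+n}R_j,\qquad\|\mathcal P_{j+n}R_j\|_2\le\min\big(\|R_1\|_2,\,Ce^{-\gamma|n|}\big).$$
For fixed $n$, these terms are martingale differences in $j$. Doob's inequality and summation over $n$ give
$$\Big\|\max_{t\le\Lambda}\Big|\sum_{1\le j\le t}R_j\Big|\Big\|_2\lesssim\Lambda^{1/2}\delta^{11/4},$$
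which is $o(\beta)$.

The three estimates prove Proposition 8, with
$$B_N(t)=-\frac{24}\beta\sum_{1\le j\le\Lambda t}(M_j+R_j).\qquad∎$$
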